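\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Op}{\mathrm{Op}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\title{Non-Analytic Interfaces and Perfect Prediction\\
of Mat\'ern Fields over Tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

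\begin{document}
\maketitle

\begin{abstract}
A variable-order Mat\'ern field on the $d$-dimensional torus is built from a
white noise and an order function $m>d/2$. For smooth $m$ its regularity is
local, and an open set that is not dense never determines it. We show that a
single jump of $m$ can destroy the second property. Let $d\geq2$, and suppose
that on an open set $V$ the order takes two values whose difference is not an
even integer. If the interface between the two phases is nonempty and nowhere
real-analytic, then the field on $V$ determines the white noise, and hence the
field, on the whole torus. The phases need only be measurable, the interface
may be $C^\infty$, and both $V$ and the jump may be arbitrarily small. The
conclusion fails for even jumps and for a flat interface. The proof rests on a
regularity theorem for the fractional thin obstacle problem without sign
conditions: for solutions with continuous $H^1$ Cauchy data, the free boundary
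is analytic on a dense open subset.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Spatial data are often smoother in one region than in another, and several
extensions of the Mat\'ern model let the smoothness depend on position
\cite{stein,ruzayqat1,escobar}. On the torus $\TT^d$, Escobar \cite{escobar}
studies the field obtained by applying to white noise the operator with symbol
$(\kappa^2+4\pi^2|k|^2)^{-m(x)/2}$. For $m\in C^\infty$, that paper proves that
the H\"older exponent at $x$ is $m(x)-d/2$ where this is positive, constructs a
pseudo-local parametrix, and deduces a locality theorem. The parametrix also
implies that observations in one region never determine the whole field
(Proposition~\ref{prop:smooth}).

We ask how far this local picture extends beyond smooth order functions. The
simplest candidate assigns one smoothness to each of two regions, such as land
and sea. On each region the field is then an ordinary stationary Mat\'ern
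field, so the regularity theory carries over unchanged away from the interface.

Our main result is that prediction does not carry over. Suppose that $d\geq2$,
that both orders exceed $d/2$, and that they do not differ by an even integer.
If the interface is nowhere real-analytic, then the field on any open set that
meets the interface determines the entire white noise. The kriging variance is
then zero at every point of the torus. This holds for fractal interfaces, and it
holds equally for $C^\infty$ interfaces that are as close to flat as we please.
For the flat interface itself it is false.

The reason is that a failure of perfect prediction makes the interface the free
boundary of a thin obstacle problem in which the usual inequalities are absent.
Our second result is that such a free boundary is analytic on a dense open
subset. It assumes that the Cauchy data are continuous and in $H^1$, and it
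assumes nothing about the geometry of the phases.

Earlier results on prediction of fractional fields point the other way.
Fractional Brownian fields are strongly locally nondeterministic \cite{pitt},
and multifractional Brownian fields with sufficiently regular Hurst function are
locally nondeterministic \cite{asx}. For stationary fields, perfect prediction
from open sets is known to follow from analytic sample paths or from suitable
spectral gaps \cite{lachieze}, and a Mat\'ern field has neither. The closest
uniqueness statement is antilocality \cite{segal,ruland,gsu}: a nonzero function
and its fractional Laplacian cannot vanish on the same open set. In our problem
they vanish on \emph{disjoint} sets, and the answer depends on the shape of the
common boundary.

The idea of turning non-uniqueness into a free boundary problem comes from work
on the Pompeiu problem \cite{williams,cks} and on non-scattering inhomogeneities
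\cite{cakoni,salo}. Our last step uses the analyticity of the regular free
boundary in the thin obstacle problem \emph{with} sign conditions, due to Koch,
R\"uland and Shi \cite{krs}, who build on \cite{acs,css}. The closest precedent
for our second result is Krummel's theorem \cite{krummel} that the branch set of
a two-valued harmonic function is analytic near points of continuity of the
frequency. That setting corresponds to the half-Laplacian. We borrow the idea
of working at such points, and we treat every fractional power by
differentiating the solution until it acquires a sign.

Section~\ref{sec:preliminaries} defines the field and reduces prediction to a
uniqueness question. Section~\ref{sec:smooth} settles the smooth case.
Section~\ref{sec:main} contains the main results and the examples, and
Section~\ref{sec:exceptions} shows that the hypotheses on the jump and on the
interface cannot be dropped. The appendix proves the free boundary theorem.

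\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notation and fields of measurable order}

Let $\TT^d=\RR^d/\ZZ^d$, fix $\kappa>0$, and put $\calL=\kappa^2-\Delta$ and
$\lambda(k)=(\kappa^2+4\pi^2|k|^2)^{1/2}$. Thus $\calL^{s/2}$ is the Fourier
multiplier $\lambda^s$. Functions are real-valued, $H^s$ denotes the
$L^2$-Sobolev space, and \emph{analytic} means real-analytic. We often use the
fact that the gradient of an $H^1$ function vanishes almost everywhere on the
zero set of the function.

White noise $W$ is a linear isometry from $L^2(\TT^d)$ onto a space of centred
Gaussian variables. For $s>d/2$ define $\Phi_{x,s}\in L^2(\TT^d)$ by
$\langle\Phi_{x,s},f\rangle=(\calL^{-s/2}f)(x)$. Since
$\sum_k\lambda(k)^{-2s}<\infty$, the map $(x,s)\mapsto\Phi_{x,s}$ is well
defined and continuous.

\begin{definition}[Variable-order Mat\'ern field]\label{def:field}
An \emph{order function} is a measurable map $m:\TT^d\to[s_0,s_1]$, where
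$d/2<s_0\leq s_1<\infty$. With $q_m(x,k)=\lambda(k)^{-m(x)}$, set
\[
  \Op(q_m)f(x)=\sum_{k\in\ZZ^d}q_m(x,k)\hat f(k)e^{2\pi ik\cdot x}
  =\langle\Phi_{x,m(x)},f\rangle,
  \qquad u(x)=W(\Phi_{x,m(x)}).
\]
\end{definition}

The covariance of $u$ is
$\sum_k\lambda(k)^{-m(x)-m(x')}e^{2\pi ik\cdot(x-x')}$. For smooth $m$ this is
the field of \cite[Definition~4.3]{escobar}.

\subsection{Determining sets}

\begin{definition}[Determining set]
A set $A\subseteq\TT^d$ is \emph{determining} if every $W(f)$,
$f\in L^2(\TT^d)$, is measurable with respect to the completed $\sigma$-field
generated by $u|_A=(u(x))_{x\in A}$.
\end{definition}

\begin{lemma}[Prediction and uniqueness]\label{lem:duality}
The set $A$ is determining if and only if no nonzero $f\in L^2(\TT^d)$ satisfies
$\Op(q_m)f=0$ on $A$. If $f\neq0$ does satisfy this, then
\begin{equation}\label{eq:variance}
  \Var\bigl(u(x)\bigm|u|_A\bigr)\;\geq\;|\Op(q_m)f(x)|^2/\|f\|_{L^2}^2,
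  \qquad x\in\TT^d.
\end{equation}
\end{lemma}

\begin{proof}
If there is no such $f$, the vectors $\Phi_{x,m(x)}$, $x\in A$, span a dense
subspace. Every $W(f)$ is then a mean-square limit of linear combinations of the
observations. If there is one, $W(f)$ is nondegenerate and independent of
$u|_A$. Its covariance with the prediction error at $x$ is $\Op(q_m)f(x)$, and
the Cauchy--Schwarz inequality gives \eqref{eq:variance}.
\end{proof}

\section{Prediction for Smooth Order Functions}
\label{sec:smooth}

The following consequence of the calculus in \cite{escobar} is our point of
comparison.

\begin{proposition}\label{prop:smooth}
Let $m$ be a smooth order function and let $V\subset\TT^d$ be open and not
dense. Then $\Var(u(x)\mid u|_V)>0$ for some $x$. In particular $V$ is not
determining.
\end{proposition}

\begin{proof}
By \cite[Lemmas~4.2 and~A.13]{escobar} there is a pseudo-differential operator
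$Q$ with $\Op(q_m)Q=I+S$, where $S$ is smoothing. The range of $I+S$ on $L^2$ has
finite codimension, so it contains a nonzero real
$\phi\in C_c^\infty(\TT^d\setminus\overline V)$. If $\phi=(I+S)\phi_1$ then
$\phi_1$ is smooth, and $f=\operatorname{Re}Q\phi_1$ satisfies $\Op(q_m)f=\phi$.
Apply \eqref{eq:variance}.
\end{proof}

\section{Fields of Two-Valued Order and Non-Analytic Interfaces}
\label{sec:main}

\subsection{The interface theorem}

\begin{definition}[Interface and analytic points]
Suppose that on an open set $V\subseteq\TT^d$ the order function takes only the
values $m_1<m_2$. The \emph{phases} are $E_i=\{x\in V:m(x)=m_i\}$. The
\emph{interface} $\Sigma$ is the set of $x\in V$ such that every neighbourhood
of $x$ meets both phases in positive measure. A point of a set is an
\emph{analytic point} of that set if, near the point, the set is an embedded
analytic hypersurface.
\end{definition}

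\begin{theorem}[Perfect prediction from an interface]\label{thm:main}
Let $d\geq2$. Suppose that on the open set $V$ the order function takes only the
values $m_1<m_2$, with $m_2-m_1\notin2\ZZ$. If the analytic points of $\Sigma$
are not dense in $\Sigma$, then $V\setminus Z$ is determining for every null set
$Z$. In particular,
\[
  \Var\bigl(u(x)\bigm|u|_V\bigr)=0\qquad\text{for every }x\in\TT^d.
\]
\end{theorem}

The hypothesis on $\Sigma$ holds whenever $\Sigma$ is nonempty and has no
analytic point. Outside $V$ the order function is arbitrary.

\subsection{A thin obstacle problem without sign conditions}
\label{subsec:thin}

Fix $n\geq2$ and $a\in(0,1)$. Write $z=(x,y)\in\RR^n\times\RR$, identify $x$ with
$(x,0)$, and put
\[
  b=1-2a,\qquad d\mu=|y|^b\,dz,\qquad L=\dv(|y|^b\nabla).
\]
For a ball $B=B_r(x)\subseteq\RR^n$ let $B^+=\{z:|z-x|<r,\ y>0\}$. We allow
$B=\RR^n$. Let $\calH(B)$ be the space of functions $U$ on $B^+$ such that $U$
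and $\nabla U$ lie in $L^2(\mu)$ on every smaller concentric half-ball.

The trace on $\{y=0\}$ maps $\calH(B)$ to $H^a_{loc}(B)$ and locally has a
bounded right inverse. Functions with zero trace are locally limits of functions
supported in $\{y>0\}$; see \cite{nekvinda}. A \emph{solution over $B$} is a
$U\in\calH(B)$ with $LU=0$ in $B^+$. It is analytic in $B^+$, and it has a
\emph{trace} $v\in H^a_{loc}(B)$ and a \emph{flux} $g\in H^{-a}_{loc}(B)$. The
flux is defined by
\begin{equation}\label{eq:flux}
  \int_{B^+}\nabla U\cdot\nabla\phi\,d\mu=\langle g,\phi(\cdot,0)\rangle
\end{equation}
for $\phi\in\calH(B)$ with compact support in $B^+\cup B$; it is the weak form of
$-\lim_{y\downarrow0}y^b\partial_yU$. If $\nabla_xU\in\calH(B)$, then
$\partial_{x_i}U$ is a solution with trace $\partial_iv$ and flux $\partial_ig$.
Hence
\begin{equation}\label{eq:gain}
  \nabla_xU\in\calH(B)\quad\Longrightarrow\quad
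  v\in H^{1+a}_{loc}(B),\quad g\in H^{1-a}_{loc}(B)\subset L^2_{loc}(B).
\end{equation}

\begin{definition}[Admissible solution]
A solution $U$ over $B$ is \emph{admissible} if $\nabla_xU\in\calH(B)$, its trace
$v$ and flux $g$ are continuous and belong to $H^1_{loc}(B)$, and $vg=0$ on $B$.
Its \emph{free boundary} is $\Gamma(U)=\supp v\cap\supp g$, the supports being
taken in $B$.
\end{definition}

The thin obstacle problem imposes $v\geq0$ and $g\geq0$ in addition to $vg=0$.
Here neither inequality is available.

\begin{theorem}[Analyticity on a dense set]\label{thm:free}
If $U$ is admissible, the analytic points of $\Gamma(U)$ are dense in
$\Gamma(U)$.
\end{theorem}

The proof occupies Appendix~\ref{sec:appendix}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $0\neq f\in L^2(\TT^d)$ and $\Op(q_m)f=0$ almost everywhere on $V$.
By Lemma~\ref{lem:duality} it suffices to show that the analytic points of
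$\Sigma$ are then dense. Write $m_2=m_1+2J+2a$ with an integer $J\geq0$ and
$a\in(0,1)$, and set
\[
  g=\calL^{-m_1/2}f\in H^{m_1},\qquad
  v=\calL^{-a}g=\calL^J\calL^{-m_2/2}f\in H^{m_1+2a}.
\]
Since $m_1>d/2\geq1$, both functions are continuous, $g\in H^1$ and
$v\in H^{1+a}$. The function $\calL^{-m_2/2}f\in H^{2J}$ vanishes almost
everywhere on $E_2$, and so do its derivatives up to order $2J$. Therefore
\begin{equation}\label{eq:phases}
  g=0\ \text{ a.e.\ on }E_1,\qquad v=0\ \text{ a.e.\ on }E_2,
\end{equation}
and $vg=0$ on $V$.

We use the extension of \cite{cs,stinga}, with an extra variable $t$ to absorb
$\kappa$. Let $\varphi$ be the multiple of $y^aK_a(y)$ with $\varphi(0)=1$, where
$K_a$ is the modified Bessel function. Then $\varphi''+by^{-1}\varphi'=\varphi$
and
\[
  -\lim_{y\downarrow0}y^b\varphi'(y)
  =\int_0^\infty(\varphi'^2+\varphi^2)\,y^b\,dy=:c_a\in(0,\infty).
\]
For $(x,t)\in\RR^d\times\RR$ and $y>0$ define
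\[
  U(x,t,y)=\cos(\kappa t)\sum_{k\in\ZZ^d}
  \hat v(k)\,e^{2\pi ik\cdot x}\,\varphi(\lambda(k)y).
\]
Each term is annihilated by $L$, with $n=d+1$. By Parseval's identity, $U$ and
$\nabla U$ are locally bounded in $L^2(\mu)$ by a multiple of $\|v\|_{H^a}$. The
same holds for $\nabla_{x,t}U$ with $\|v\|_{H^{1+a}}$. The trace of $U$ is
$\cos(\kappa t)v$ and its flux is $c_a\cos(\kappa t)g$, as one checks on partial
sums. Thus $U\not\equiv0$ is admissible over every ball in $V\times\RR$, where we
identify $V$ with its lift to $\RR^d$. Its free boundary is $\Gamma\times\RR$,
with $\Gamma=V\cap\supp v\cap\supp g$.

At an analytic point $(x,t)$ of $\Gamma\times\RR$ the vector $\partial_t$ is
tangent. The slice at height $t$ is therefore transversal, and $x$ is an analytic
point of $\Gamma$. By Theorem~\ref{thm:free} such points are dense in $\Gamma$.

It remains to show that $\Gamma=\Sigma$. The inclusion $\Gamma\subseteq\Sigma$
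follows from \eqref{eq:phases}. For the converse, note that for $c>0$ the kernel
of $\calL^{-c}$ is a multiple of
$\int_0^\infty\tau^{c-1}e^{-\kappa^2\tau}p_\tau\,d\tau$, where $p_\tau$ is the heat
kernel of $\TT^d$. This kernel is analytic off the origin, because $p_\tau$ is
bounded uniformly in $\tau$ on a complex neighbourhood of any other point.

Suppose $g=0$ on a ball in $V$. Then $v=\calL^{-a}g$ is analytic on that ball,
and it is not identically zero there, by Lemma~\ref{lem:cauchy} applied to $U$.
Its zero set in the ball is therefore null, and by \eqref{eq:phases} the ball
meets $E_2$ in a null set. Likewise, if $v=0$ on a ball in $V$, then
$g=\calL\calL^{a-1}v$ is analytic and not identically zero there, and the ball
meets $E_1$ in a null set. Hence $\Sigma\subseteq\Gamma$.
\end{proof}

\subsection{Examples and finite designs}

Given a continuous $\psi:\TT^{d-1}\to\RR$, write $x=(x',x_d)$ and define
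\begin{equation}\label{eq:band}
  m_\psi(x)=
  \begin{cases}
    m_1,& x_d-\psi(x')\in(0,\tfrac12)\pmod 1,\\
    m_2,&\text{otherwise}.
  \end{cases}
\end{equation}
The interface consists of the graphs of $\psi$ and $\psi+\frac12$.

\begin{corollary}[One germ determines the field]\label{cor:graph}
Let $d\geq2$, $d/2<m_1<m_2$ and $m_2-m_1\notin2\ZZ$. If $\psi$ is continuous and
nowhere analytic, then for the order function $m_\psi$ every neighbourhood of
every point of the interface is determining. This applies to the $C^\infty$
functions
\begin{equation}\label{eq:lacunary}
  \psi(x')=\varepsilon\sum_{j\geq1}e^{-2^{j/2}}\cos(2\pi2^jx_1),
  \qquad\varepsilon\neq0.
\end{equation}
\end{corollary}

\begin{proof}
An analytic hypersurface contained in a graph contains no vertical segment, so
it has a non-vertical tangent plane somewhere. Near that point $\psi$ would be
analytic. Hence the interface has no analytic point, and
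Theorem~\ref{thm:main} applies.

A dyadic rational translation changes the function \eqref{eq:lacunary} by a
trigonometric polynomial. If the function were analytic near one point, it would
therefore be analytic everywhere. Its Fourier coefficients would then decay
exponentially, which they do not.
\end{proof}

\begin{corollary}[Finite designs]\label{cor:finite}
Under the hypotheses of Theorem~\ref{thm:main}, let $Z$ be a null set and let
$\varepsilon>0$. There is a finite set $A\subset V\setminus Z$ such that, for
every order function $\tilde m:\TT^d\to[s_0,s_1]$ equal to $m$ on $A$, the
associated field satisfies
\[
  \sup_{x\in\TT^d}\Var\bigl(\tilde u(x)\bigm|\tilde u|_A\bigr)<\varepsilon.
\]
\end{corollary}

\begin{proof}
Choose points $x_j\in V\setminus Z$ such that the $\Phi_{x_j,m(x_j)}$ span a
dense subspace of $L^2$. The projections onto the spans of the first $j$ of them
converge strongly to the identity. The convergence is uniform on the compact set
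$\{\Phi_{x,s}:x\in\TT^d,\ s_0\leq s\leq s_1\}$.
\end{proof}

For the order functions of Corollary~\ref{cor:graph} we may take $Z$ to be the
interface. The bound then holds, with the same design $A$, for every
mollification of $m_\psi$ by a kernel of sufficiently small support. These are
smooth order functions, and none of the observations lies in the transition
layer.

\section{The Exceptional Cases: Even Jumps and a Flat Interface}
\label{sec:exceptions}

In this section $m$ takes only the values $m_1<m_2$ on the whole torus, and
$\beta=(m_2-m_1)/2$. If $v\in H^{m_2}$ and $f=\calL^{m_2/2}v$, then
\begin{equation}\label{eq:two-valued}
  \Op(q_m)f=\calL^\beta v\ \text{ on }\{m=m_1\},\qquad
  \Op(q_m)f=v\ \text{ on }\{m=m_2\}.
\end{equation}

\begin{proposition}[Even jumps]\label{prop:even}
If $m_2-m_1\in2\ZZ$, then $\Var(u(x)\mid u|_V)>0$ for every open $V$ and every
$x\notin\overline V$, whatever the interface.
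\end{proposition}

\begin{proof}
Here $\calL^\beta$ is a differential operator. Choose
$v\in C_c^\infty(\TT^d\setminus\overline V)$ with $v(x)\neq0$ and
$\calL^\beta v(x)\neq0$, and combine \eqref{eq:two-valued} with
\eqref{eq:variance}.
\end{proof}

\begin{proposition}[A flat interface]\label{prop:flat}
Let $d/2<m_1<m_2$ be arbitrary, let $m$ be given by \eqref{eq:band} with
$\psi=0$, and let $V=\{|x_d|<r\}$ with $0<r<\frac12$. Then
$\Var(u(x)\mid u|_V)>0$ for some $x$.
\end{proposition}

\begin{proof}
We work with functions of $x_d$ alone. Put
\[
  \calN_s=\{v\in H^s(\TT):v=0\text{ on }(-r,0),\ \calL^\beta v=0\text{ on }(0,r)\}.
\]
Give $H^\beta$ the inner product $\langle\calL^\beta\cdot,\cdot\rangle$, and let
$\Pi$ be the orthogonal projection onto the closure of $C_c^\infty(0,r)$. The map
$\phi\mapsto\phi-\Pi\phi$ sends $C_c^\infty(\TT\setminus[-r,r])$ injectively into
$\calN_\beta$, so $\calN_\beta$ is infinite-dimensional.

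Suppose $v\in\calN_s$ has mean zero, and let $v_1\in H^{s+1}$ be its primitive of
mean zero. Then $v_1$ is constant on $(-r,0)$ and $\calL^\beta v_1$ is constant
on $(0,r)$. Thus three linear conditions on $v$ ensure that
$v_1\in\calN_{s+1}$. By induction $\calN_{\beta+j}$ is infinite-dimensional for
every integer $j\geq0$.

Take $0\neq v\in\calN_{m_2}$ and $f=\calL^{m_2/2}v$. By \eqref{eq:two-valued} and
continuity of $v$, we have $\Op(q_m)f=0$ on $V$. If $\Op(q_m)f$ vanished on the
whole torus, then $\langle\calL^\beta v,v\rangle=0$, which is impossible. Apply
\eqref{eq:variance}.
\end{proof}

Letting $\varepsilon\to0$ in \eqref{eq:lacunary} shows that this flat interface
is a $C^\infty$ limit of interfaces that give perfect prediction, provided
$d\geq2$ and $m_2-m_1\notin2\ZZ$.

\section{Conclusion}
\label{sec:conclusion}

For smooth order functions, the regularity of a variable-order Mat\'ern field is
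local and observations on a region that is not dense leave part of the field
undetermined. For two-valued order functions the first property survives away
from the interface, but the second need not. In dimension at least two, and for
jumps that are not even integers, it can survive only if the observed interface
is analytic on a dense open subset. A modeller who assigns a smoothness to each
region in this way may therefore obtain a deterministic field, although nothing
is unusual about its law on either region.

Two questions remain. We have not classified the analytic interfaces:
Proposition~\ref{prop:flat} shows that an analytic interface can escape perfect
prediction, and we do not prove that all of them do. Also, the argument gives no
bound on the size of the design in Corollary~\ref{cor:finite}.

\appendix
\section{Regularity of the Free Boundary}
\label{sec:appendix}

We use the notation of Section~\ref{subsec:thin}. The plan is to find a dense set
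of free boundary points near which a suitable derivative of $U$ solves the thin
obstacle problem with its sign conditions.

\subsection{The weighted equation}

The weight $|y|^b$ belongs to the Muckenhoupt class $A_2$. In particular $\mu$ is
doubling, and bounded sets of $\calH$ are locally precompact in $L^2(\mu)$. We
use three further standard facts.

\begin{enumerate}
\item[(R1)] Weak solutions of $LF=0$ in an open subset of $\RR^{n+1}$ are
continuous and obey the strong maximum principle. On a smaller concentric ball, a
nonnegative weak subsolution is bounded by a constant times its root mean square
with respect to $\mu$ \cite{fks}. Since $L$ commutes with translations in $x$,
difference quotients and Caccioppoli's inequality show that the $x$-derivatives
of a weak solution are weak solutions. If $F$ is a weak solution in the ball
$\mathbf B\subset\RR^{n+1}$ of centre $z$ and radius $\rho$, it follows that
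\begin{equation}\label{eq:interior}
  |\partial_x^\alpha F(z)|^2\leq
  \frac{C_\alpha\,\rho^{-2|\alpha|}}{\mu(\mathbf B)}\int_{\mathbf B}F^2\,d\mu.
\end{equation}
\item[(R2)] The odd reflection in $y$ of a solution is a weak solution across any
open set on which the trace vanishes. The even reflection is a weak solution
across any open set on which the flux vanishes. Both follow from
\eqref{eq:flux}.
\item[(R3)] Let $F$ be continuous in a ball of $\RR^{n+1}$, zero on a relatively
closed set, and a weak solution off that set. Then $F^+$ and $F^-$ have locally
finite weighted energy and are weak subsolutions in the ball. Indeed,
$(\pm F-\varepsilon)^+$ vanishes near the closed set and so is a subsolution in
the ball, and Caccioppoli's inequality allows us to let $\varepsilon\to0$.
\end{enumerate}

\subsection{Frequency and blow-ups}

Let $S_r^+(x)$ be the curved part of $\partial B_r^+(x)$. For a solution $U$ put
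\[
  D(x,r)=\int_{B_r^+(x)}|\nabla U|^2\,d\mu,\quad
  I(x,r)=\int_{S_r^+(x)}U^2y^b,\quad
  h=(r^{-n-b}I)^{1/2},\quad N=\frac{rD}{I}.
\]
The function $N$ is Almgren's frequency. Its monotonicity is standard for the
thin obstacle problem \cite{acs,css}; we check that no sign is needed.

\begin{lemma}[Monotonicity]\label{lem:frequency}
Let $U\not\equiv0$ be a solution over $B$ with $\nabla_xU\in\calH(B)$ and $vg=0$
almost everywhere. Then $h>0$, and for $x\in B$ and almost every
$r<\dist(x,\partial B)$,
\begin{equation}\label{eq:almgren}
  \frac{r\,\partial_rh}{h}=N,\qquad
  \partial_rN=\frac{2}{rI}\int_{S_r^+(x)}\bigl((z-x)\cdot\nabla U-NU\bigr)^2y^b.
\end{equation}
The limit $N(x)=\lim_{r\downarrow0}N(x,r)$ is upper semicontinuous in $x$.
\end{lemma}

\begin{proof}
Take the centre to be $0$, and let $\zeta$ be a radial cutoff. Testing
\eqref{eq:flux} with $\zeta U$ and letting $\zeta$ approach the indicator of
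$B_r^+$ gives $D=\int_{S_r^+}U\,\partial_rU\,y^b$. Hence
$\partial_rI=(n+b)I/r+2D$. So $h$ is nondecreasing, and it is positive because
$U$ is analytic in $B^+$ and not identically zero. This also gives the first
identity.

Next, $y\partial_yU\in\calH(B)$, because
\[
  \nabla_x(y\partial_yU)=y\,\partial_y\nabla_xU,\qquad
  \partial_y(y\partial_yU)=(1-b)\partial_yU-y\Delta_xU.
\]
Its trace is zero, since $(y\partial_yU)^2y^{b-2}$ is locally integrable and
$b-2<-1$. Thus $z\cdot\nabla U$ lies in $\calH(B)$ and has trace
$x\cdot\nabla v$. By \eqref{eq:gain} and $vg=0$ we have $g\nabla v=0$ almost
everywhere. Testing \eqref{eq:flux} with $\zeta\,z\cdot\nabla U$ therefore gives
zero.

Now use
$\nabla U\cdot\nabla(z\cdot\nabla U)=|\nabla U|^2+\frac12z\cdot\nabla|\nabla U|^2$
and integrate by parts on $\{y>\varepsilon\}$. The boundary term is a multiple of
$\varepsilon^{1+b}\int\zeta|\nabla U|^2(x,\varepsilon)\,dx$, which tends to zero
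along a sequence because the energy is finite. Letting $\zeta$ approach the
indicator of $B_r^+$, we obtain
\[
  \partial_rD=\frac{n-1+b}{r}\,D+2\int_{S_r^+}(\partial_rU)^2y^b.
\]
The second identity follows from the formulas for $D$, $\partial_rI$ and
$\partial_rD$. Finally, $N(\cdot)$ is locally a decreasing limit of the
continuous functions $N(\cdot,r)$.
\end{proof}

Let $U_{x,r}$ be the positive multiple of $z\mapsto U(x+rz)$ that has norm $1$ in
$L^2(B_1^+,\mu)$.

\begin{lemma}[Compactness]\label{lem:compact}
Let $U\not\equiv0$ be admissible over $B$, and let $x_j\to x_0\in B$ and
$r_j\to0$. Along a subsequence, $U_j=U_{x_j,r_j}$ converges to a nonzero solution
$U_\infty$ over $\RR^n$ with $\nabla_xU_\infty\in\calH(\RR^n)$. The convergence is
locally weak in $\calH$, locally strong in $L^2(\mu)$, and locally smooth in
$\{y>0\}$. Traces and fluxes converge as distributions.

If moreover $p_j\to p$ in $\RR^n$ and $N(x_j+r_jp_j,\rho r_j)\to\gamma$ for every
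$\rho>0$, then
\begin{equation}\label{eq:homogeneous}
  (z-p)\cdot\nabla U_\infty=\gamma\,U_\infty.
\end{equation}
\end{lemma}

\begin{proof}
By monotonicity, $N(x,r)\leq N_0$ for $x$ near $x_0$ and small $r$. The first
identity in \eqref{eq:almgren} then gives
$\int_{B_R^+}U_j^2\,d\mu\leq R^{n+1+b+2N_0}$ for each $R\geq1$ and large $j$.

Let $F$ be $U_j$ or $\partial_{x_i}U_j$. The product of its trace and its flux
vanishes almost everywhere. For the derivative this holds because
$v,g\in H^1_{loc}$ and their zero sets cover $B$. Testing \eqref{eq:flux} with
$\zeta^2F$ gives
$\int\zeta^2|\nabla F|^2d\mu\leq4\int|\nabla\zeta|^2F^2d\mu$. So $U_j$ and
$\nabla_xU_j$ are locally bounded in $\calH$. Together with interior elliptic
estimates, this proves the first part.

For the second, integrate the second identity in \eqref{eq:almgren} for $U_j$,
centred at $p_j$, over $[\rho_1,\rho_2]\subset(0,\infty)$. On this interval the
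frequency tends uniformly to $\gamma$. Also $I$ stays bounded there, by the
monotonicity of $h$ and the $L^2$ bound. Hence
$(z-p_j)\cdot\nabla U_j-\gamma U_j\to0$ in $L^2(\mu)$ on half-annuli about $p_j$,
which gives \eqref{eq:homogeneous}.
\end{proof}

The next lemma is the local form of antilocality \cite{ruland,gsu}. We include a
proof in the form that we need.

\begin{lemma}[Uniqueness for the Cauchy problem]\label{lem:cauchy}
A solution whose trace and flux both vanish on some ball is identically zero.
\end{lemma}

\begin{proof}
By (R1) and (R2) the solution is admissible over that ball. If it is not zero,
Lemma~\ref{lem:compact}, applied at the centre, gives a nonzero homogeneous
solution $U_\infty$ over $\RR^n$ with zero trace and flux. By
\eqref{eq:interior} on large balls, its $x$-derivatives of high order vanish.
Take $\alpha$ of maximal length with $\partial_x^\alpha U_\infty\not\equiv0$. This
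derivative depends only on $y$, so it equals $c_0+c_1y^{2a}$. Its trace $c_0$ and
its flux $-2ac_1$ are both zero, a contradiction.
\end{proof}

We shall also use the following known result. The $C^{1,\alpha}$ regularity is
from \cite{css}, and the analyticity is the main theorem of \cite{krs} for the
zero obstacle.

\begin{theorem}[Regular points of the thin obstacle problem; \cite{css,krs}]
\label{thm:krs}
Let $w$ be a solution over $B$, continuous up to $B$, with trace $v_w$ and flux
$g_w\in L^2_{loc}(B)$. Suppose that
\[
  v_w\geq0,\qquad g_w\geq0,\qquad v_wg_w=0.
\]
If $x_0\in B\cap\partial\{v_w>0\}$ and the frequency of $w$ at $x_0$ tends to
$1+a$ as $r\downarrow0$, then $x_0$ is an analytic point of $\partial\{v_w>0\}$.
\end{theorem}

\subsection{Blow-ups at points of continuity of the frequency}

Call a nonzero solution over $\RR^n$ \emph{Dirichlet} if its trace is zero, and
\emph{Neumann} if its flux is zero. Call it \emph{mixed} if it has the form
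$G(x\cdot e,y)$ for a unit vector $e$, with zero trace on $\{x\cdot e<0\}$ and zero
flux on $\{x\cdot e>0\}$. By Lemma~\ref{lem:cauchy} the three types are mutually
exclusive. The basic mixed profile is
\[
  G_0(\xi,y)=\bigl(\xi+\sqrt{\xi^2+y^2}\bigr)^a.
\]

\begin{lemma}[Mixed profiles]\label{lem:profile}
Let $G(x\cdot e,y)$ be a mixed solution, homogeneous of degree $\gamma\geq0$,
whose $x$-gradient lies in $\calH(\RR^n)$. Then $\gamma=\ell+a$ for an integer
$\ell\geq1$, and $\partial_\xi^\ell G=cG_0$ with $c\neq0$.
\end{lemma}

\begin{proof}
No derivative $\partial_\xi^jG$ vanishes identically. Otherwise the trace and the
flux of $G$ would be polynomials vanishing on half-lines, contrary to
Lemma~\ref{lem:cauchy}.

Let $\ell\geq0$ be the integer with $\sigma:=\gamma-\ell\in(a-1,a]$. In polar
coordinates write $\partial_\xi^\ell G=r^\sigma\phi(\theta)$. By (R1) and (R2),
$\phi$ is a finite-energy eigenfunction of
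\[
  -(\sin^b\!\theta\;\phi')'=\sigma(\sigma+b)\sin^b\!\theta\;\phi
  \quad\text{on }(0,\pi),
\]
with the natural boundary condition at $0$ and $\phi(\pi)=0$. Direct
differentiation shows that $G_0$ gives the eigenfunction $(1+\cos\theta)^a$, with
eigenvalue $a(1-a)$. This eigenfunction is positive, so its eigenvalue is the
lowest and is simple. Consequently
\[
  0\leq\sigma(\sigma+b)-a(1-a)=(\sigma-a)(\sigma+1-a).
\]
This forces $\sigma=a$ and $\partial_\xi^\ell G=cG_0$. Finally $\ell\neq0$, because
the energy of $\partial_\xi G_0$ near the origin is a positive multiple of
$\int_0^1r^{-2}\,dr=\infty$.
\end{proof}

From now on $U\not\equiv0$ is admissible over $B$. Put $\Gamma=\Gamma(U)$,
$\Omega_D=B\setminus\supp v$ and $\Omega_N=B\setminus\supp g$. By
Lemma~\ref{lem:cauchy} these three sets partition $B$. A connected subset of
$B\setminus\Gamma$ therefore lies in one of the open sets $\Omega_D$, $\Omega_N$.
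Continuity and $vg=0$ give $\{g\neq0\}\subseteq\Omega_D$ and
$\{v\neq0\}\subseteq\Omega_N$, whence
\begin{equation}\label{eq:two-sides}
  \Gamma\subseteq\overline{\Omega_D}\cap\overline{\Omega_N}.
\end{equation}
The first step of the next proof is the usual cone-splitting argument; compare
\cite{focardi,krummel}.

\begin{lemma}[All blow-ups are mixed]\label{lem:mixed}
Let $x_0\in\Gamma$ be a point of continuity of $N(\cdot)|_\Gamma$. Then every
limit of $U_{x_j,r_j}$ with $x_j\in\Gamma$, $x_j\to x_0$ and $r_j\to0$ is mixed and
homogeneous of degree $N(x_0)$. In particular $N(x_0)-a$ is a positive integer.
\end{lemma}

\begin{proof}
Let $\gamma=N(x_0)$, and let $\calK$ be the set of these limits.

\emph{Homogeneity.} Let $x_j'\in\Gamma$, $x_j'\to x_0$ and $r_j'\to0$. For fixed
small $r$ and large $j$ we have $N(x_j')\leq N(x_j',r_j')\leq N(x_j',r)$. Letting
$j\to\infty$ and then $r\to0$ gives $N(x_j',r_j')\to\gamma$.

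Now let $U_{x_j,r_j}\to U_\infty\in\calK$. After passing to a subsequence, the
sets $\Gamma_j=(\Gamma-x_j)/r_j$ converge in the sense of Kuratowski to a closed
set $\Gamma_\infty\ni0$. By the previous paragraph, \eqref{eq:homogeneous} holds
for every $p\in\Gamma_\infty$. So $U_\infty$ is homogeneous of degree $\gamma$, and
by subtraction
\begin{equation}\label{eq:invariant}
  p\cdot\nabla_xU_\infty=0\qquad\text{for all }
  p\in P:=\operatorname{span}\Gamma_\infty.
\end{equation}

\emph{Every limit has one of the three types.} If $P=\RR^n$, then
$U_\infty=c_0+c_1y^{2a}$. By homogeneity one coefficient vanishes, so $U_\infty$ is
Dirichlet or Neumann.

Otherwise $P$ is a null set. A compact connected subset of $\RR^n\setminus P$
misses $\Gamma_j$ for large $j$, so it lies in the rescaled $\Omega_D$ or in the
rescaled $\Omega_N$. Exhausting each component of $\RR^n\setminus P$ by such sets,
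we find that on that component either the trace or the flux of $U_\infty$
vanishes. Both are functions, by \eqref{eq:gain}. If the same one vanishes on all
components, $U_\infty$ is Dirichlet or Neumann. If not, there are two components,
so $P$ is a hyperplane, and $U_\infty$ is mixed by \eqref{eq:invariant}.

\emph{Only one type occurs.} By Lemma~\ref{lem:compact} and its proof, $\calK$ is
compact in $L^2(B_1^+,\mu)$ and locally bounded in $\calH$. Traces and fluxes
therefore vary continuously on $\calK$, as distributions. It follows that the
three types form disjoint compact subsets of $\calK$. Choose disjoint open
neighbourhoods of these subsets in $L^2(B_1^+,\mu)$.

By Lemma~\ref{lem:compact} there is $r_0>0$ such that $U_{x,r}$ lies in one of the
three neighbourhoods whenever $x\in\Gamma$, $|x-x_0|\leq r_0$ and $r\leq r_0$.
Which one does not depend on $r$, since $r\mapsto U_{x,r}$ is continuous. For $x$
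close to $x_0$ it does not depend on $x$ either, since $x\mapsto U_{x,r_0}$ is
continuous. Hence all elements of $\calK$ have the same type.

\emph{The type is mixed.} By \eqref{eq:two-sides} there are points
$x_j^*\in\Omega_D$ with $x_j^*\to x_0$. Let $x_j$ be a nearest point of $\Gamma$ to
$x_j^*$, and let $r_j=|x_j-x_j^*|$. Then $B_{r_j}(x_j^*)\subseteq\Omega_D$, so a
limit of $U_{x_j,r_j}$ has zero trace on a ball of radius $1$. By
Lemma~\ref{lem:cauchy} it is not Neumann. Starting from $\Omega_N$, we obtain in
the same way a limit that is not Dirichlet. The common type is therefore mixed,
and the last assertion follows from Lemma~\ref{lem:profile}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}

\begin{proof}
We may assume $\Gamma\neq\emptyset$, so that $U\not\equiv0$. The set $\Gamma$ is
locally compact and $N(\cdot)|_\Gamma$ is upper semicontinuous. By Baire's theorem
its points of continuity are dense. Let $x_0$ be one of them; we show that it is
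an analytic point.

By Lemmas~\ref{lem:mixed} and~\ref{lem:profile}, $\gamma=N(x_0)=\ell+a$ with
$\ell\geq1$. After a rotation, and possibly a change of sign of $U$, there are
$r_j\to0$ with
\[
  U_j:=U_{x_0,r_j}\longrightarrow G(x_n,y),\qquad
  \partial_\xi^\ell G=cG_0,\quad c>0.
\]
Let $\Gamma_j$, $\Omega_{D,j}$ and $\Omega_{N,j}$ be the sets associated with
$U_j$. Passing to a subsequence, we have for large $j$
\begin{equation}\label{eq:caps}
  \overline{B_1}\cap\{x_n\leq-\tfrac14\}\subseteq\Omega_{D,j},\qquad
  \overline{B_1}\cap\{x_n\geq\tfrac14\}\subseteq\Omega_{N,j}.
\end{equation}
Indeed, \eqref{eq:invariant} places $\Gamma_\infty$ in $\{x_n=0\}$, so each of
these two convex sets eventually lies in $\Omega_{D,j}$ or in $\Omega_{N,j}$. If
the wrong one occurred infinitely often, the limit would have zero trace and zero
flux on a ball.

\emph{Step 1: uniform vanishing on $\Gamma$.} At points of $\Gamma$ near $x_0$ we
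have $|N(x)-\gamma|<1$. By Lemma~\ref{lem:mixed}, $N(x)=\gamma$ at the points of
continuity among them. These are dense, so upper semicontinuity gives
$N(x)\geq\gamma$ at \emph{every} point of $\Gamma$ near $x_0$. By
\eqref{eq:almgren} and the local $L^2$ bounds on $U_j$, for large $j$,
\[
  \frac{1}{\mu(B_\rho^+(p))}\int_{B_\rho^+(p)}U_j^2\,d\mu\leq C\rho^{2\gamma}
  \qquad(p\in\Gamma_j,\ |p|\leq6,\ \rho\leq6),
\]
with $C$ independent of $j$.

Let $|z|<3$, $y\geq0$ and $\delta=\dist(z,\Gamma_j)>0$. The ball in $\RR^{n+1}$ of
centre $z$ and radius $\delta$ meets $\{y=0\}$ in a convex set disjoint from
$\Gamma_j$. By (R2), one of the two reflections of $U_j$ is a weak solution in this
ball. From \eqref{eq:interior} and the doubling property we get
\begin{equation}\label{eq:decay}
  |\partial_x^\alpha U_j(z)|\leq C_\alpha\dist(z,\Gamma_j)^{\ell+a-|\alpha|}.
\end{equation}

For $|\alpha|\leq\ell$, extend $\partial_x^\alpha U_j$ evenly in $y$. By
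\eqref{eq:decay}, (R1) and (R2), it is continuous on $\{|z|<3\}$, vanishes on the
relatively closed set $Z_j=\Gamma_j\cup\Omega_{D,j}$, and is a weak solution off
$Z_j$. By (R3) it lies in $\calH(B_3)$, and its positive and negative parts are
subsolutions.

\emph{Step 2: the derivative of order $\ell$ has a sign.} We use a barrier
argument from \cite{acs,css}. Let $F_j=\partial_{x_n}^\ell U_j$. These functions
are uniformly bounded on $\{|z|<3\}$ by \eqref{eq:decay}. Off $\{y=0\}$ they
converge locally uniformly to $cG_0>0$. Hence $F_j^-\to0$ in $L^2(\mu)$, and by
(R1) also uniformly on $\{|z|\leq2\}$.

Put $\eta=((1+b)/(8n))^{1/2}$. There is then $c_0>0$ such that, for large $j$,
\[
  F_j\geq c_0\ \text{ on }\{|z|\leq2,\ |y|\geq\eta\},\qquad
  F_j\geq-c_0/8\ \text{ on }\{|z|\leq2\}.
\]
For $|\bar x|\leq1$ consider the cylinder and the polynomial
\[
  Q=\{|x-\bar x|\leq\tfrac12,\ |y|\leq\eta\},\qquad
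  R(z)=|x-\bar x|^2-\frac{n}{1+b}\,y^2.
\]
We have $LR=0$. Moreover $R\geq-\frac18$ on $Q$, $R\geq\frac18$ on the lateral
boundary of $Q$, and $R\geq0$ on $\{y=0\}$. Thus $F_j+c_0R\geq0$ on $\partial Q$ and
on $Z_j\cap Q$, and by the maximum principle on all of $Q$. Since $R\leq0$ on the
axis $x=\bar x$, we have $F_j\geq0$ there. Therefore $F_j\geq0$ on $\{|z|<1\}$.

\emph{Step 3: the derivative of order $\ell-1$ solves the thin obstacle problem.}
Fix such a $j$ and put $w=\partial_{x_n}^{\ell-1}U_j$. By Step~1, $w$ is a solution
over $B_3$, continuous up to $B_3$, with $\nabla_xw\in\calH(B_3)$. Its trace $v_w$
vanishes on $Z_j$. Its flux $g_w$ lies in $L^2_{loc}$ by \eqref{eq:gain} and
vanishes off $Z_j$. So $v_wg_w=0$.

By Step~2, $\partial_{x_n}w=F_j=F_j^+$ is a nonnegative subsolution in the unit
ball. Its trace is thus nonnegative and, by \eqref{eq:flux}, its flux is
nonpositive. That is,
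\[
  \partial_{x_n}v_w\geq0,\qquad\partial_{x_n}g_w\leq0\qquad\text{in }B_1,
\]
as distributions. By \eqref{eq:caps}, $v_w=0$ where $x_n\leq-\frac14$, and $g_w=0$
where $x_n\geq\frac14$. Integrating in $x_n$ gives $v_w\geq0$ and $g_w\geq0$ on
$B_{1/2}$.

\emph{Step 4: the origin is a regular point.} For $i\geq j$, the function
$\partial_{x_n}^{\ell-1}U_i$ is a positive multiple of $w(\rho_i\,\cdot)$, where
$\rho_i=r_i/r_j\to0$. These functions converge boundedly on $B_3^+$ to
$\partial_\xi^{\ell-1}G$, which is nonzero and homogeneous of degree $1+a$. So the
function $h$ associated with $w$ satisfies $h(0,2\rho_i)/h(0,\rho_i)\to2^{1+a}$. By
Lemma~\ref{lem:frequency}, the frequency of $w$ at $0$ tends to $1+a$.

By Lemma~\ref{lem:cauchy}, $\{v_w>0\}$ is dense in $\Omega_{N,j}\cap B_{1/2}$. Since
$v_w=0$ on $\Gamma_j$, \eqref{eq:two-sides} gives
\[
  0\in\Gamma_j\cap B_{1/2}\subseteq\Gamma':=\partial\{v_w>0\}.
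\]
Theorem~\ref{thm:krs} now shows that $\Gamma'$ is an analytic hypersurface near
$0$.

Choose a neighbourhood $O\subseteq B_{1/2}$ of $0$ such that $(O,\Gamma'\cap O)$ is
diffeomorphic to a ball with a central hyperplane section. If $\Gamma_j\cap O$ were
a proper subset of $\Gamma'\cap O$, then $O\setminus\Gamma_j$ would be connected.
But it is the disjoint union of the open sets $O\cap\Omega_{D,j}$ and
$O\cap\Omega_{N,j}$, which are nonempty by \eqref{eq:two-sides}. Hence
$\Gamma_j\cap O=\Gamma'\cap O$, and $x_0$ is an analytic point of $\Gamma$.
\end{proof}

\end{document}
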